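# The Optimal Sample Complexity of Compressed Sensing with Sparse-Latent Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing with a piecewise-linear generative network whose $k$-dimensional latent vector is $s$-sparse. Killedar, Pokala and Seelamantula showed that $\mathcal O(sd\log(kht/s))$ Gaussian measurements suffice for depth $d$, width $h$ and a $t$-piece activation. We determine the worst-case sample complexity, up to absolute constants, for every sequence of layer widths and every approximation factor $C\ge2$. It is a minimum over all layers at which the network can be cut, and it can be smaller by an unbounded factor than the best earlier bound, which cuts at the narrowest layer. Gaussian measurements with least-squares decoding attain it. The matching lower bound holds for adaptive linear measurements, and also for uniform recovery from continuous nonlinear measurements. Its proof routes binary digits through layers of arbitrary widths. The same construction removes a logarithmic loss in a lower bound of Liu and Scarlett.

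## 1 Introduction

Compressed sensing (CS) asks for an estimate of $x\in\mathbb R^n$ from
$$y=\mathcal A(x)\in\mathbb R^m,\qquad m\ll n,$$
where $\mathcal A$ is a matrix $A$ or a nonlinear map. This requires a signal model. In generative CS, the model is the range of a network $G:\mathbb R^k\to\mathbb R^n$ [1]. Killedar, Pokala and Seelamantula [2] restrict the network to sparse inputs, which gives the model
$$\mathcal S=\{G(z):\|z\|_0\le s\}$$
and the decoder
$$\min_{\|z\|_0\le s}\ \|y-AG(z)\|. \tag{1}$$

In this paper, we ask how many measurements are necessary and sufficient to produce an estimate $\hat x$ with
$$\|\hat x-x\|\le C\operatorname{dist}(x,\mathcal S). \tag{2}$$
Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base two, and $v_+=\max(v,0)$.

## 2 Prior Art

Bora et al. [1] proved that $\mathcal O(kd\log h)$ Gaussian measurements suffice for ReLU networks of depth $d$ and width $h$. The main theorem of [2] treats $s$-sparse inputs and $t$-piece activations. With $\mathcal O(sd\log(kht/s))$ measurements, it bounds the error of an $\epsilon$-approximate solution of (1) by a constant times $\operatorname{dist}(x,\mathcal S)$, plus $2\epsilon$.

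For dense inputs, Naderi and Plan [3] replaced $kd\log h$ by $k\sum_i\log(eh_i/k)$, where $h_i\ge k$ are the layer widths (see also [4]). The best bound that we know for arbitrary weights is due to Scott, Plan and Yılmaz [5, Proposition 2.9]. They discard everything before the narrowest layer and count the linear pieces of the remaining network.

Converse results are less complete. Kamath, Karmalkar and Price [6] and Liu and Scarlett [7] gave tight lower bounds for Lipschitz generators. For ReLU networks with noisy measurements, [7] obtains $\Omega(kd\log h/\log n)$, and $\Omega(kd\log h)$ in some regimes. For ordinary sparse vectors, a dependence of the form $1/\log C$ appears in the lower bounds of [8].

Our construction has two antecedents. One is the bit-extraction technique of Bartlett, Maiorov and Meir [9]. The other is the space-filling ReLU generator of Bailey and Telgarsky [10]. Their construction carries every output coordinate through every layer, so all its layers must be wider than the cube being filled.

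### 2.1 Motivation and Contribution

The widths of practical generators vary greatly from layer to layer. The results above do not say which layers determine the sample complexity, or whether a better sensing operator could reduce it. We show that its order is exactly
$$M(C)=\min_j\ h_j\Big(1+\frac{L_j}{\log C}\Big),$$
where $h_j$ is the width of layer $j$ and $L_j$, given in Definition 2, accounts for the later layers.

The upper bound (Theorem 3) contains the main theorem of [2]. Its proof is short: we apply the truncation of [5] at an arbitrary layer and use standard Gaussian estimates. The main work is to show that no further improvement in order is possible for any architecture (Theorems 6 and 7). To our knowledge, this characterization is new even for dense inputs and ReLU.

## 3 Signal Models

We describe the range of a generator, and then the finite sets that we place inside it to prove lower bounds.

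### 3.1 Union of Submanifolds

An *architecture* is a list of positive integers $(k,s,t,h_1,\dots,h_d,n)$ with $s\le k$, $t\ge2$ and $d\ge1$. A generator with this architecture is a map
$$G=T_{d+1}\circ\sigma\circ T_d\circ\cdots\circ\sigma\circ T_1:\ \mathbb R^k\to\mathbb R^n.$$
The $T_i$ are arbitrary affine maps, and $T_i$ has $h_i$ outputs for $i\le d$. The activation $\sigma$ acts entrywise and is continuous and piecewise linear with at most $t$ pieces. Taking $T_{d+1}$ to be the identity gives networks that end in an activation. The set $\mathcal S$ is a finite union of polyhedra, so the minimum in (1) is attained.

**Definition 1** ([1]). A matrix $A$ satisfies S-REC$(\mathcal S,\gamma,0)$ if $\|A(v-v')\|\ge\gamma\|v-v'\|$ for all $v,v'\in\mathcal S$.

**Definition 2.** Put $h_0=s$ and $h_{d+1}=n$. For $0\le j\le d+1$, let
$$L_j=\mathbf 1_{\{j=0\}}\log\frac ks+\sum_{i=j+1}^{d}\log\Big(1+\frac{t h_i}{h_j}\Big),$$
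where empty sums are zero. For $C\ge2$, the *cut complexity* of the architecture is
$$M(C)=\min_{0\le j\le d+1}h_j\Big(1+\frac{L_j}{\log C}\Big).$$

### 3.2 Integer Boxes

For a vector $\ell=(\ell_1,\dots,\ell_R)$ of nonnegative integers, let
$$\mathcal B(\ell)=\prod_{p=1}^R\{0,1,\dots,2^{\ell_p}-1\}.$$
We call coordinate $p$ a *register* that holds $\ell_p$ binary digits. A latent vector supplies a few long registers. A hard generator redistributes their digits among many short registers, so that its range fills a high-dimensional cube.

## 4 Sample Complexity Results for Linear Model

We begin with the upper bound. All lemmas are proved in the supplementary document. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/m)$ entries.

**Lemma 1.** *For every $0\le j\le d+1$, the set $\mathcal S$ lies in a union of $N_j$ affine subspaces of dimension at most $h_j$, where $\log N_j\le3h_j(1+L_j)$.*

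**Lemma 2.** *Let $V$ be a union of $N$ linear subspaces of dimension at most $q$, where $q\ge1$. Let $C\ge2$ and $m\ge1600(q+\log N/\log C)$. With probability at least $1-C^{-m/1600}$, a Gaussian matrix satisfies $C^{-1/2}\|v\|\le\|Av\|\le C^{1/2}\|v\|$ for all $v\in V$.*

**Theorem 3** (upper bound). *Let $G$ be any generator, let $C\ge2$, and let $A$ be Gaussian with $m\ge2^{15}M(C)$ rows. For each $x\in\mathbb R^n$, the following hold with probability at least $1-C^{-m/1600}$.*

*(a) For all $v,v'\in\mathcal S\cup\{x\}$,*
$$C^{-1/2}\|v-v'\|\le\|A(v-v')\|\le C^{1/2}\|v-v'\|. \tag{3}$$
*In particular, $A$ satisfies S-REC$(\mathcal S,C^{-1/2},0)$.*

*(b) For every $\eta\in\mathbb R^m$ and $\epsilon\ge0$, if $y=Ax+\eta$ and an $s$-sparse $\hat z$ solves (1) within additive error $\epsilon$, then*
$$\|G(\hat z)-x\|\le C\operatorname{dist}(x,\mathcal S)+\sqrt C\,(2\|\eta\|+\epsilon).$$

*Proof.* Let $j$ attain the minimum in $M(C)$. By Lemma 1, the differences in (3) lie in $N\le4N_j^2$ linear subspaces of dimension at most $q=2h_j+1$. Since $\log C\ge1$,
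$$q+\frac{\log N}{\log C}\le3h_j+\frac{2+6h_j(1+L_j)}{\log C}\le11M(C).$$
Lemma 2 gives (a). On the same event, for every $v\in\mathcal S$,
$$C^{-1/2}\|G(\hat z)-x\|\le\|AG(\hat z)-y\|+\|\eta\|\le\|A(v-x)\|+2\|\eta\|+\epsilon.$$
Bound $\|A(v-x)\|$ by (3) and minimize over $v$. ∎

With $C=4$ and $\eta=0$, this is the conclusion of the main theorem of [2]. The cut $j=0$ alone gives $M(4)=\mathcal O(sd\log(kht/s))$ when all widths are at most $h$.

For the converse we use the activation
$$\sigma_t(v)=\sum_{l=0}^{t-2}(v-l)_+.$$
It has $t$ pieces, equals $v$ on $[0,1]$, and is the ReLU when $t=2$. The next lemma gives the cost of moving digits within one layer. Removing digits from a register has an exponential cost, but a register can receive any number of them.

**Lemma 4.** *Let $\ell,\ell'\in\mathbb Z_{\ge0}^R$ have equal sums, and put $\lambda_p=(\ell_p-\ell'_p)_+$. There are affine maps $T,T'$ such that $T'\circ\sigma_t\circ T$ maps $\mathcal B(\ell)$ onto $\mathcal B(\ell')$ and has at most*
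$$3R+\frac8t\sum_{p=1}^R2^{\lambda_p}$$
*hidden nodes. For $t=2$, any continuous, non-affine, piecewise-linear activation can replace $\sigma_2$.*

These moves must be scheduled so that the digits fit through every layer and can still be spread out by the layers that remain. Up to a constant, the cuts are the only obstructions to doing so.

**Lemma 5.** *Fix an architecture and an integer $b\ge1$, and let $\rho=\max\{1,\lfloor2^{-13}M(2^b)\rfloor\}$. Some generator with this architecture and activation $\sigma_t$ satisfies*
$$\mathcal S\supseteq\{0,1,\dots,2^b-1\}^\rho\times\{0\}^{n-\rho}.$$

An *adaptive linear scheme* observes $\langle a_1,x\rangle,\dots,\langle a_m,x\rangle$ and returns any $\hat x\in\mathbb R^n$. Each $a_i$, and the estimate, may depend measurably on $G$, on earlier observations and on internal randomness.

**Theorem 6** (lower bound). *For every architecture and every $C\ge2$, there is a generator with the following property. If an adaptive linear scheme achieves (2) with probability at least $1/4$ for each $x\in\mathbb R^n$, then*
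$$m\ge2^{-20}M(C).$$

*Proof.* Apply Lemma 5 with $b=\lceil18\log C\rceil\le19\log C$. Then
$$\rho\ge2^{-14}M(2^b)\ge2^{-14}M(C)/19,$$
so it suffices to rule out $m\le\rho/2$.

Identify $\mathbb R^\rho$ with $\mathbb R^\rho\times\{0\}$. Put
$$\tau=100C,\qquad a=(2^b-1)/2,\qquad \mu=(a,\dots,a).$$
Since $2^b\ge2^{16}C^2$, we have $a\ge2\tau^2$. Draw $x=\mu+\tau g$ with $g\sim\mathcal N(0,I_\rho)$.

The distance from $x_p$ to $\{0,\dots,2^b-1\}$ is at most $1/2$ if $\tau|g_p|\le a$. Otherwise it is at most $\tau|g_p|\le\tau^2g_p^2/a$. Therefore
$$\mathbb E\operatorname{dist}(x,\mathcal S)^2\le\rho\Big(\frac14+\frac{3\tau^4}{a^2}\Big)\le\rho.$$
By Markov's inequality, $\operatorname{dist}(x,\mathcal S)>4\sqrt\rho$ has probability at most $1/16$.

We now use the usual conditioning argument for Gaussian priors [11]. Fix the internal randomness of the scheme. Only the first $\rho$ coordinates of each $a_i$ matter. By Gram–Schmidt, we may assume that the $a_i$ are orthonormal in $\mathbb R^\rho$, since replacing a redundant measurement by a new one only adds information.

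By induction on the number of observations, the component of $g$ orthogonal to $a_1,\dots,a_m$ is, given the observations, a standard Gaussian vector of dimension $\nu=\rho-m\ge\rho/2$. The estimate is determined by the observations. The small-ball bound (4) in the supplementary document, with $u=4\sqrt2/100$, gives
$$\mathbb P\big(\|\hat x-x\|\le4C\sqrt\rho\big)\le(u\sqrt e)^\nu<1/10.$$
Averaged over $x$, the probability of (2) is thus below $1/16+1/10<1/4$, a contradiction. ∎

Theorems 3 and 6 show that **the worst-case sample complexity is $\Theta(M(C))$ for every architecture and every $C\ge2$**, with absolute implied constants. For $t=2$, the last sentence of Lemma 4 shows that this remains true if the activation is fixed to be the ReLU or a leaky ReLU.

## 5 Sample Complexity Results for Nonlinear Model

Nonlinear sensing is studied experimentally in [2]. It allows (2) to hold for all signals at once, and the cost of that guarantee is again the cut complexity. Part (a) below uses the extension argument of Cohen, DeVore, Petrova and Wojtaszczyk [12]. The use of the Borsuk–Ulam theorem in part (b) follows DeVore, Howard and Micchelli [13].

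**Theorem 7.** *Let $C\ge2$. For maps $\mathcal A:\mathbb R^n\to\mathbb R^m$ and $\Delta:\mathbb R^m\to\mathbb R^n$, consider the requirement*
$$\|\Delta(\mathcal A(x))-x\|\le(C+1)\operatorname{dist}(x,\mathcal S)\quad\text{for all }x\in\mathbb R^n.$$

*(a) For every generator, Lipschitz maps meeting it exist when $m\ge2^{15}M(C)$.*

*(b) For the generator of Theorem 6, it forces $m\ge2^{-20}M(C)$ whenever $\mathcal A$ is continuous. No regularity of $\Delta$ is assumed.*

*Proof.* (a) Choose $A$ satisfying (3) on $\mathcal S$. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $A|_{\mathcal S}$ to $\mathcal A$, and its inverse to $\Delta$, each with constant $\sqrt C$. Then $\Delta\circ\mathcal A$ is $C$-Lipschitz and fixes $\mathcal S$. Hence $\|\Delta(\mathcal A(x))-x\|\le(C+1)\|x-v\|$ for every $v\in\mathcal S$.

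(b) Keep $\rho,a,\mu$ from the previous proof, and suppose that $m\le\rho/2$. For a unit vector $\xi\in\mathbb R^{m+1}$, the polynomial $f_\xi(p)=\sum_{l=0}^m\xi_lp^l$ has at most $m$ zeros. The $(m+1)$-st smallest of $|f_\xi(1)|,\dots,|f_\xi(\rho)|$ is therefore positive. It is continuous in $\xi$, so it is bounded below by some $\theta>0$.

Let $w(\xi)\in\mathbb R^\rho$ have entries $f_\xi(p)/\theta$, clipped to $[-1,1]$. The map $w$ is odd and continuous, and $\|w(\xi)\|^2\ge\rho-m\ge\rho/2$.

By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at some antipodal pair. So for some $\xi$, the signals $\mu\pm aw(\xi)$ have equal measurements. One of them is recovered with error at least $a\sqrt{\rho/2}$. Both lie within $\sqrt\rho/2$ of $\mathcal S$. Since $a>C+1$, the requirement fails. ∎

## 6 Comparison with Earlier Bounds

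We first specialize to the setting of [2], where only a common bound on the widths is given.

**Corollary 8.** *Consider generators with $d\ge2$ layers, each followed by a $t$-piece activation and each of width at most $h$, the last having width $n$. For $C\ge2$, their worst-case sample complexity for (2), with or without adaptivity, is*
$$\Theta\left(\min\left\{n,\ s+\frac{s\log(k/s)+sd\log(1+th/s)}{\log C}\right\}\right).$$

*Proof.* For the upper bound, use the cuts $j=0$ and $j=d+1$. For the lower bound, apply Theorem 6 with $d-1$ hidden layers of width $h$. Every interior cut then costs at least $h\ge n$. Multiply the output by $2^{-b}$ and apply $\sigma_t$, which fixes $[0,1]$. The resulting $d$-layer network has a scaled copy of the box in its range. The proof of Theorem 6 uses only this inclusion and is invariant under scaling. ∎

Thus the choice of support is paid for once, whereas the bound of [2] pays for it in every layer. Table 1 shows the effect of unequal widths.

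**Table 1.** Orders of the bounds for ReLU, constant $C$, $k=s$ and $d\ge2$. The last column follows from Definition 2.

| Hidden widths | Sufficient [2] | Sufficient [5] | Necessary and sufficient |
|---|---|---|---|
| $h_i=2^is$, with $h_d=n$ | $sd\log n$ | $sd^2$ | $sd^2$ |
| $2s,\dots,2s,n$, with $n\ge4s$ | $sd\log n$ | $sd+s\log\frac ns$ | $s\log\frac ns$ |
| $w,\dots,w,n$, with $2s\le w\le\frac n2$ | $sd\log n$ | $sd\log\frac ws+s\log\frac ns$ | $\min\{sd\log\frac ws+s\log\frac ns,\ w\log\frac nw\}$ |

In the second row with $d\approx\sqrt{n/s}$, the bound of [5] has order $\sqrt{ns}$, while the true order is $s\log(n/s)$.

Finally, we consider the noisy model of Liu and Scarlett [7]. As in their work, the output dimension is chosen along with the network.

**Corollary 9.** *Let $k,h\ge1$, $d\ge2$ and $\kappa,C_1,C_A>0$. There are $n\le h$ and a ReLU network $G:\mathbb R^k\to\mathbb R^n$ of depth $d$ and width at most $h$ with the following property. Suppose that $\|A\|_F^2=C_An$ and $y=Ax+\eta$ with $\eta\sim\mathcal N(0,\frac\kappa mI_m)$. If an estimator satisfies $\mathbb E\|\hat x-x\|^2\le C_1\kappa$ for all $x$ in the range of $G$, then*
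$$m=\Omega\left(\frac{\min\{h,\ kd\log(1+2h/k)\}}{C_1C_A}\right).$$

This has the order of the upper bound and does not lose a factor $\log n$. The proof is in the supplementary document.

## 7 Conclusions

We determined the worst-case sample complexity of piecewise-linear generators with sparse inputs, jointly in the sparsity, the latent dimension, the number of pieces, every layer width and the approximation factor. Gaussian measurements are optimal up to a constant, even among adaptive linear schemes.

The constants are not optimized, and we do not address the cost of solving (1). The hard generators use biases and large weights, so a particular trained network may need fewer measurements. We have not determined the dependence on $C$ as $C\to1$.

# Supplementary Document

We use two Gaussian estimates. First, if $g\sim\mathcal N(0,I_\nu)$, then for all $v\in\mathbb R^\nu$ and $u>0$,
$$\mathbb P(\|g-v\|\le u\sqrt\nu)\le(u\sqrt e)^\nu. \tag{4}$$
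Indeed, the density is at most $(2\pi)^{-\nu/2}$, and the ball has volume at most $(2\pi eu^2)^{\nu/2}$.

Second, for $q\le m$, the singular values of an $m\times q$ Gaussian matrix lie in
$$\big[\,1-\sqrt{q/m}-u,\ \ 1+\sqrt{q/m}+u\,\big], \tag{5}$$
where each of the two bounds fails with probability at most $e^{-mu^2/2}$ [14, Theorem II.13].

## A Proof of Lemma 1

Let $f(H,r)$ be the largest number of sign patterns in $\{-,0,+\}^H$ realized by $H$ affine functions on a space of dimension at most $r$. Each sign class is convex. A new nonconstant function splits a class only if its zero set meets that class, and then into at most three parts. Hence
$$f(H,r)\le f(H-1,r)+2f(H-1,r-1),\qquad f(0,r)=f(H,0)=1.$$
With $\theta=r/(r+H)$, it follows that
$$f(H,r)\le\sum_{l\le r}2^l\binom Hl\le\theta^{-r}e^{2\theta H}\le\Big(1+\frac Hr\Big)^{3r}.$$
The last step uses $v/(1+v)\le\ln(1+v)$ at $v=H/r$.

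Layer $i$ is affine on each sign class of at most $th_i$ affine functions, namely its pre-activations minus the breakpoints. It therefore maps an affine subspace of dimension at most $h_j$ into at most $(1+th_i/h_j)^{3h_j}$ such subspaces.

For $j\ge1$, start from the single space $\mathbb R^{h_j}$, which contains all outputs of layer $j$. For $j=0$, start from the $\binom ks\le(ek/s)^s$ coordinate subspaces. Multiplying the counts over $i=j+1,\dots,d$ proves the lemma. ∎

## B Proof of Lemma 2

Put $\gamma=C^{-1/2}\le1/\sqrt2$ and fix one subspace $E$. Note that $q\le m/64$.

Suppose first that $\gamma\ge1/16$. By (5) with $u=1/8$, the singular values of $A|_E$ lie in $[3/4,5/4]\subset[\gamma,1/\gamma]$, except with probability $2e^{-m/128}\le2\gamma^{m/400}$.

Now let $\gamma<1/16$. By (5) with $u=1/\gamma-2$, the operator norm of $A|_E$ is at most $1/\gamma$, except with probability $\gamma^m$. Take a $\gamma^2$-net of the unit sphere of $E$ with at most $(3/\gamma^2)^q\le\gamma^{-3q}$ points. By (4), every net point satisfies $\|Av\|\ge2\gamma$, except with total probability
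$$\gamma^{-3q}(2\sqrt e\,\gamma)^m\le\gamma^{m/2-3q}\le\gamma^{m/4}.$$
On both events, every unit vector of $E$ satisfies $\|Av\|\ge2\gamma-\gamma^2/\gamma=\gamma$.

In either case, $E$ fails with probability at most $2C^{-m/800}$. The hypothesis gives $2N\le C^{m/1600}$, and a union bound completes the proof. ∎

## C Proof of Lemma 4

**Computing a prefix.** Write register $v_p$ with $\ell_p$ binary digits. For $0\le\alpha\le\ell_p$, its leading $\alpha$ digits represent the integer
$$P_{p,\alpha}=\lfloor\delta v_p\rfloor,\qquad\delta=2^{\alpha-\ell_p}.$$
For every integer $l$, the number $\delta v_p-l$ is a multiple of $\delta$, so
$$(\delta v_p-l+\delta)_+-(\delta v_p-l)_+=\delta\,\mathbf 1_{\{\delta v_p\ge l\}}.$$
Let $Q=\lceil2^\alpha/(t-1)\rceil$ and sum over $l=1,\dots,Q(t-1)$. Since $0\le\delta v_p<2^\alpha$,
$$P_{p,\alpha}=\frac1\delta\sum_{c=0}^{Q-1}\Big[\sigma_t\big(\delta v_p+\delta-1-c(t-1)\big)-\sigma_t\big(\delta v_p-1-c(t-1)\big)\Big]. \tag{6}$$
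This takes $2Q\le2+4\cdot2^\alpha/t$ nodes. A register is copied by one node, because $v_p=2^{\ell_p}\sigma_t(2^{-\ell_p}v_p)$.

**Moving the digits.** Remove the leading $\lambda_p$ digits from each register, and concatenate the removed words in order of $p$. Since $\ell$ and $\ell'$ have equal sums, this string can be cut into consecutive words of lengths $(\ell'_p-\ell_p)_+$. Prepend the $p$-th new word to register $p$. This operation permutes digit positions, so it is a bijection from $\mathcal B(\ell)$ to $\mathcal B(\ell')$.

The string has now been subdivided in two ways. No register both gives and receives digits, so the common refinement has at most $R$ nonempty blocks. Each block consists of digits $\alpha+1,\dots,\alpha'$ of one register $p$, with $\alpha'\le\lambda_p$. Its value is
$$P_{p,\alpha'}-2^{\alpha'-\alpha}P_{p,\alpha}.$$
Here either $\alpha=0$, in which case $P_{p,\alpha}=0$, or $\alpha$ is the right end of the preceding block.

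A giving register becomes $v_p-2^{\ell_p-\lambda_p}P_{p,\lambda_p}$. A receiving register becomes $v_p$ plus a fixed linear combination of block values. The output is therefore linear in the $R$ copied registers and in one prefix per block.

Within register $p$, these prefixes have distinct lengths $\alpha'\le\lambda_p$, so their values of $2^{\alpha'}$ sum to at most $2\cdot2^{\lambda_p}$. The number of nodes is at most $R+2R+\frac8t\sum_p2^{\lambda_p}$.

**Other activations.** A continuous, non-affine, piecewise-linear $\sigma$ has a breakpoint $v_0$ near which $\sigma(v_0+v)=\sigma(v_0)+c_1v+c_2v_+$, with $c_2\ne0$. For $v$ in a bounded set and small $\theta>0$,
$$\sigma(v_0+\theta(v+\delta))-\sigma(v_0+\theta v)=\theta c_1\delta+\theta c_2\big((v+\delta)_+-v_+\big).$$
So when $t=2$, two nodes still compute each bracket in (6), up to an affine change. One node still copies a register, using a piece of nonzero slope. ∎

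## D Proof of Lemma 5

If $\rho=1$, copy the first latent coordinate through the network with one node per layer. Assume now that $\rho\ge2$, and put $B=\rho b$ and $K=400$. The definition of $\rho$ gives $\rho\le n$ and
$$h_j(b+L_j)\ge2^{13}B\qquad(0\le j\le d). \tag{7}$$

**Step 1: the schedule.** For $1\le p\le\rho$, $1\le i\le d$ and $0\le j\le d$, define
$$\beta_p(i)=\Big\lfloor\log\big(t\sqrt{h_i/p}\,\big)\Big\rfloor_+,\qquad U_p(j)=b+\sum_{i=j+1}^d\beta_p(i).$$
Register $p$ will be allowed to lose $\beta_p(i)$ digits in layer $i$. Thus $U_p(j)$ is the most that it may hold after layer $j$. Distribute $B$ digits greedily:
$$\ell_p(j)=\min\Big\{U_p(j),\ \Big(B-\sum_{p'<p}U_{p'}(j)\Big)_+\Big\}. \tag{8}$$
Since $U_p(j)\ge b$, we have $\sum_p\ell_p(j)=B$. Also $\ell(d)=(b,\dots,b)$.

The nonempty registers after layer $j$ are $1,\dots,R(j)$, where $R(j)$ is the least $R$ with $\sum_{p\le R}U_p(j)\ge B$. This number is nondecreasing in $j$. From $j-1$ to $j$, the first term of the minimum in (8) drops by $\beta_p(j)$ and the second does not drop. Hence
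$$\ell_p(j-1)-\ell_p(j)\le\beta_p(j). \tag{9}$$

**Step 2: the role of the support.** Say that *the support suffices* if $B\le s\lfloor\log(k/s)\rfloor$. Let $L'_0=L_0-\log(k/s)$, and let $L'_j=L_j$ for $j\ge1$. By (7),
$$h_j(b+L'_j)\ge8KB \tag{10}$$
for $1\le j\le d$.

If the support does not suffice, then $s\log(k/s)\le B+s$. In that case (7) gives $2^{13}B\le2s(b+L'_0)+B$, so (10) also holds for $j=0$.

**Step 3: the registers fit through every layer.** We claim that
$$R(j)\le\max\{1,\lfloor h_j/K\rfloor\} \tag{11}$$
for $1\le j\le d$, and also for $j=0$ if the support does not suffice.

Let $R$ denote the right side. We may assume that $R<\rho$. Since $h_j<2KR$, there is a largest index $j'\in\{j,\dots,d\}$ with $h_{j'}<2KR$.

For $j'<i\le d$ we have $h_i\ge2KR$. Using $\lfloor v\rfloor\ge v/2$ for $v\ge1$, we obtain, for all $p\le R$,
$$\beta_p(i)\ge\frac14\log\frac{t^2h_i}{R}\ge\frac14\log\Big(1+\frac{th_i}R\Big).$$
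The function $v\mapsto v\log(1+th_i/v)$ is increasing, so
$$h_{j'}\log\Big(1+\frac{th_i}{h_{j'}}\Big)\le2KR\log\Big(1+\frac{th_i}{2KR}\Big)\le2KR\log\Big(1+\frac{th_i}R\Big).$$
Combining these estimates with (10) at the cut $j'$ gives
$$\sum_{p\le R}U_p(j)\ge Rb+\frac R4\sum_{i=j'+1}^d\log\Big(1+\frac{th_i}R\Big)\ge\frac{h_{j'}(b+L'_{j'})}{8K}\ge B.$$
This proves (11).

**Step 4: the input.** We construct a linear map under which the image of the $s$-sparse vectors contains $\mathcal B(\ell(0))$.

If the support does not suffice, then $R(0)\le s$ by (11). Read register $p$ from latent coordinate $p$ for $p\le R(0)$.

If the support suffices, divide the $B$ digit positions into $s$ groups of at most $\lfloor\log(k/s)\rfloor$ positions each. Reserve one latent coordinate for each group and each assignment of digits to that group. This uses at most $k$ coordinates. Let the corresponding column of the linear map be the point of $\mathcal B(\ell(0))$ with those digits and with zeros elsewhere. Every point of the box is a sum of $s$ columns, one per group.

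**Step 5: the layers.** Layer $i$ must map $\mathcal B(\ell(i-1))$ onto $\mathcal B(\ell(i))$. Both boxes use only the first $R(i)$ registers.

If $R(i)=1$, the boxes coincide and one copying node is enough. Otherwise $R(i)\le h_i/K$ by (11). By (9), the losses in Lemma 4 satisfy $2^{\lambda_p}\le t\sqrt{h_i/p}$ for $p\le R(i)$. The number of nodes needed is therefore at most
$$3R(i)+8\sum_{p\le R(i)}\sqrt{\frac{h_i}p}\le3R(i)+16\sqrt{h_iR(i)}\le\Big(\frac3{400}+\frac45\Big)h_i<h_i.$$

Pad each layer with unused nodes, merge adjacent affine maps, and append $n-\rho$ zero outputs. The resulting generator has the prescribed architecture, and $\mathcal S$ contains $\mathcal B(b,\dots,b)\times\{0\}^{n-\rho}$. ∎

## E Proof of Corollary 9

Apply Lemma 5 with $s=k$, $t=2$, $b=1$, output dimension $h$, and $d-1$ hidden layers of width $h$. Keep only the first $n=\rho$ outputs. Then
$$n=\Omega\big(\min\{h,\ kd\log(1+2h/k)\}\big).$$
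Scale the output by $\xi=\sqrt{8C_1\kappa/n}$ and apply a final ReLU. The range now contains $\{0,\xi\}^n$.

We finish with Assouad's argument. Draw $x$ uniformly from $\{0,\xi\}^n$ and condition on all coordinates except $x_p$. By Pinsker's inequality, the two possible laws of $y$ are within total variation distance $D_p=\frac\xi2\|A_p\|\sqrt{m/\kappa}$, where $A_p$ is column $p$ of $A$.

Since $\hat x_p^2+(\hat x_p-\xi)^2\ge\xi^2/2$, we obtain $\mathbb E(\hat x_p-x_p)^2\ge\frac{\xi^2}4(1-D_p)$. Sum over $p$ and use $\sum_p\|A_p\|\le n\sqrt{C_A}$:
$$C_1\kappa\ge\mathbb E\|\hat x-x\|^2\ge2C_1\kappa\Big(1-\frac\xi2\sqrt{\frac{C_Am}\kappa}\Big).$$
Hence $\xi^2C_Am\ge\kappa$, that is, $m\ge n/(8C_1C_A)$. ∎
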